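# Safe Output Feedback Motion Planning from $d+1$ Labeled Images for Self-Calibrating Underactuated Robots

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many labeled images are needed to certify a learned perception module for a mechanical system with $d$ degrees of freedom. The dynamics are known and satisfy the accessibility rank condition, and the camera is an unknown bi-Lipschitz function of the pose. An adversary adds forces in the actuated directions that are weaker than the actuators. The robot may record unlabeled video, with polynomially small image noise, in episodes with resets. First, we show that if the dynamics have a property we call self-calibration, then $d+1$ labels and $\mathrm{poly}(1/\epsilon)$ episodes certify a uniform perception error $\epsilon$ with high probability. Next, given accurate resets near the start, such a robot can learn to track any plan with piecewise constant inputs and spare actuation inside a tube of any radius $r$. It uses $d+1$ labels, and with high probability no learning episode leaves the tube. Finally, we prove self-calibration for the planar quadrotor, for every underactuated system after a generic polynomial perturbation in the velocity, and for manipulators with passive joints wherever a generically satisfied rank test holds. In contrast, fully actuated robots need $\Theta(\epsilon^{-d/2})$ labels for certification and $\Omega(r^{-1/2})$ for tracking. Our bounds count labels and episodes, not computation.

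## 1 Introduction

A safety guarantee for a robot that steers by a learned perception module requires a bound on that module's error. Chou, Ozay and Berenson [1] showed how such a bound solves the output feedback motion planning problem (OFMP): it yields a tracking tube, and a planner keeps the tube clear of obstacles. The bound comes from images labeled with the true state, and it holds only in the "trusted domain" that these images fill. A bound of the form Lipschitz constant times dispersion needs order $\epsilon^{-d}$ labels to reach accuracy $\epsilon$. Outside simulation, this means instrumenting the whole workspace. Working with few real labels is the first open direction named in [1].

We ask whether the robot's own motion can replace the labels. A module that decodes video into a physically impossible motion is wrong, and no label is needed to see this. Three obstacles separate this observation from a guarantee:

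1. Disturbances can imitate perception errors, so a wrongly decoded motion may still be possible.
2. A uniform bound needs data everywhere. Without perception the robot cannot steer, and the disturbance may keep it away from the poses where the module is wrong.
3. Data must be collected safely, and errors must stay small far from the labels.

Underactuation can remove the first obstacle. When disturbances enter through the actuated directions, as in all three models of [1], the remaining equations of motion hold exactly. We show that these equations can determine the module. For the second obstacle, we show that a robot which could see its state would need only $O(\log(1/\eta))$ bits of feedback to hit a target within $\eta$. A blind robot can guess those bits with polynomial probability. For the third, we extend the trusted domain by short blind excursions.

We assume known accessible dynamics, matched disturbances weaker than the actuators, a bi-Lipschitz camera, polynomially small image noise, and resets (Sec. 3). Under these assumptions, our contributions are:

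- A certificate of uniform error $\epsilon$ from $d+1$ labels and polynomially many unlabeled episodes, for self-calibrating systems (Thm. 1).
- A solution of the OFMP for these systems, for plans with spare actuation, that needs accurate resets and $d+1$ labels only near the start and is safe while learning with high probability (Thm. 2).
- Proofs of self-calibration for generically perturbed underactuated systems, for manipulators with passive joints away from an algebraic degeneracy, and for the planar quadrotor (Thms. 3 and 4).
- The sharp label complexity $\Theta(\epsilon^{-d/2})$ for fully actuated systems (Thms. 1 and 5).

## 2 Related Work

First, our work concerns guarantees for control with supervised perception. Dean et al. [2] obtain robust controllers for linear systems from error bounds near labeled data. Dean and Recht [3] prove a uniform rate $N^{-1/(d+4)}$, up to logarithms, from $N$ noisy labels, using resets and a bi-Lipschitz camera. Nonlinear systems are treated by contraction in [1] and by system level synthesis in [4], and both calibrate their error bounds on labels spread over the operating region. Our certificate can serve as the uniform bound $\bar\epsilon_1$ of [1].

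Our work also relates to recovering states without labels. Mhammedi et al. [5] learn decoders that are accurate in mean square, for stable linear dynamics with Gaussian noise. Ahuja et al. [6] show that known dynamics identify a representation up to their symmetries. Recent work [7, 8] studies identifiability from video for scalar second-order equations. These results do not treat adversarial forces or certify safety. Our staged algorithm borrows the roll-in and random roll-out pattern of [5] and the safe-set expansion of [9].

Finally, we draw on geometric control. Exact smooth symmetries of control systems are classical [10] and are known to be scarce [11]. We need a stability estimate, in the spirit of [12], for maps that are merely Lipschitz and are tested along trajectories influenced by an adversary. Our exploration combines extremal aiming [13], lifting to a free nilpotent group [14], and a multiscale chain like those used for Harnack inequalities. Adding a dither to the plan is a form of Coron's return method [15].

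## 3 Preliminaries and Problem Statement

We consider a pose $q\in\mathbb R^d$, a state $x=(q,v)$ with $v=\dot q$, and

$$\ddot q=F(q,\dot q)+G(q)(u+w),\qquad y=h(q)+w_y. \tag{1}$$

The maps $F$ and $G$ are smooth and known. The map $F$ is polynomial in $v$, and $G=[G_1,\dots,G_m]$ has rank $m$. The system is *underactuated* if $m<d$. We call $u+w$ the *effective input*. The robot operates in a bounded open set of states $\mathcal X$, under three standing assumptions.

- **(A1) Actuation.** The input lies in a compact convex set $\mathcal U$, and $\|w\|\le\bar w$ with $\bar w>0$. The set $\mathcal A=\{a:\mathcal B_{\bar w}(a)\subset\operatorname{int}\mathcal U\}$ is nonempty.
- **(A2) Accessibility.** The fields $f_0=(v,F)$ and $f_i=(0,G_i)$, with their iterated Lie brackets, span $\mathbb R^{2d}$ at each state of $\mathcal X$. This is automatic if $m=d$.
- **(A3) Camera.** The unknown map $h$ takes values in $\mathbb R^{n_y}$ and is $K$-bi-Lipschitz on the poses of $\mathcal X$, for a known $K\ge2$. The noise satisfies $\|w_y\|\le\bar w_y$.

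An adversary chooses $w$, $w_y$ and the reset errors defined below. It knows $h$, the state, and all past and current inputs, but not future random draws.

**Definitions:** $\mathcal B_\rho(a)$ is a closed Euclidean ball. We write $g=F(\cdot,0)$ and fix a smooth $(d-m)\times d$ matrix $\Lambda(q)$ of full rank with $\Lambda G=0$. Positive constants $c,C$ may change between lines. They depend only on the known problem data, excluding $n_y$, the accuracy and the confidence. When a radius $\rho\le1$ is in use, $a\lesssim b$ means $a\le C\rho^{-C}b$, and a quantity is *$\rho$-small* if it is at most $\rho^C/C$ for a large enough $C$.

Fix a compact convex $\mathcal A_0\subset\mathcal A$ with nonempty interior. Choose $\mu>0$ and a finite $\mathcal U_0\subset\mathcal U$ whose convex hull contains $\mathcal A_0+\mathcal B_{\bar w+\mu}(0)$. For any $\xi\in\mathbb R^m$, a minimizer $u$ of $\xi\cdot u$ over $\mathcal U_0$ satisfies

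$$\xi\cdot(u+w-a)\le-\mu\|\xi\|\qquad\text{for all }a\in\mathcal A_0,\ \|w\|\le\bar w. \tag{2}$$

### 3.1 Problem statement

In an *episode*, the robot requests a state and is reset to within $\epsilon_0$ of it. It then applies inputs and records images, and it may end the episode at any time. A *label* is a pair $(q,h(q))$ for a requested pose $q$.

**Calibration:** Given a closed cube $Q$ with $Q\times\{v_0\}\subset\mathcal X$ for some $v_0$, keep all episodes in $\mathcal X$ and return a module $\hat h^{-1}$ with $\|\hat h^{-1}(h(q))-q\|\le\epsilon$ for all $q\in Q$.

**OFMP:** We are given a disturbance-free plan $x^*:[0,T]\to\mathcal X$ from $x_I=(q_I,v_I)$, whose input $u^*$ is piecewise constant with values in $\mathcal A$. Resets may be requested only within $r$ of $x_I$. Every episode must satisfy

$$\|x(t)-x^*(\min\{t,T\})\|\le r. \tag{3}$$

We must return an output feedback controller that, after a reset to $x_I$, satisfies (3) on all of $[0,T]$ against every adversary. If the plan has positive clearance and ends in the interior of the goal, a small $r$ gives safety and goal reachability. For this problem we choose $\mathcal A_0$ to contain the values of $u^*$ in its interior.

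### 3.2 Signatures of inputs

We recall how short trajectories are described by a nilpotent group. On a compact subset of $\mathcal X$, brackets of length at most some $s$ span $\mathbb R^{2d}$. Let $\mathbb G$ be the free nilpotent Lie group of step $s$ with generators $Y_0,\dots,Y_m$. We measure distances in exponential coordinates, and write $\Delta_\tau$ for the automorphism that multiplies each generator by $\tau$.

The *signature* $\sigma(a)$ of an input $a$ is the endpoint of $\dot\gamma=\gamma(Y_0+\sum_ia_iY_i)$, started at the identity. Signatures of inputs with values in $\mathcal A_0$, of any duration, form a semigroup $\mathcal S$. For $\gamma$ near the identity, let $x\cdot\gamma$ be the time-one flow from $x$ of the field obtained by substituting $f_i$ for $Y_i$ in $\log\gamma$.

The following standard facts hold for small $\tau$. They are uniform over compact sets of states and group elements, and over bounded inputs of bounded duration.

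- **(S1)** The effective input $a(t/\tau)$ takes $x$ to $x\cdot\Delta_\tau\sigma(a)+O(\tau^{s+1})$. Also, $(x\cdot\Delta_\tau\gamma)\cdot\Delta_\tau\gamma'=x\cdot\Delta_\tau(\gamma\gamma')+O(\tau^{s+1})$ [16].
- **(S2)** If $\|x'-x\cdot\Delta_\tau\gamma\|\le\kappa\tau^s$ with $\kappa\le1$, then $x'=x\cdot\Delta_\tau\gamma'$ for some $\gamma'$ within $C\kappa$ of $\gamma$. This holds because $\gamma\mapsto x\cdot\gamma$ is a submersion at the identity, by (A2).
- **(S3)** The signatures of inputs with values in any given ball form a set with nonempty interior [17].
- **(S4)** The signature is continuous under weak-$*$ convergence of bounded inputs. In particular, the subset $\mathcal S_4\subset\mathcal S$ given by durations at most $4$ is compact.

## 4 Method

We first collect video that covers a region despite the adversary (Sec. 4.1). We then bound the error of every module that is consistent with this video (Sec. 4.2). Alternating the two steps extends the trusted domain along a plan (Sec. 4.3). The proofs are in App. A.

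### 4.1 Collecting video without perception

**Lemma 1 (Blind hitting).** *Fix a compact subset of $\mathcal X$ and a compact $\Sigma\subset\operatorname{int}\mathcal S$. For $\tau\le c$ and $\eta\in(0,1/2)$, there is a random open-loop input, with values in $\mathcal U_0$ and duration at most $C\tau$, that has the following property. Let $x_0$ lie in the compact set, and let $x$ be within $c\tau^s$ of $x_0\cdot\Delta_\tau\sigma$ for some $\sigma\in\Sigma$. Against every adversary, the input takes $x_0$ into $\mathcal B_\eta(x)$ with probability at least $\eta^C$.*

The input consists of pieces at geometrically decreasing time scales. Each piece has a constant chance of being the correction that an observer of the true state would have chosen. The robot never needs to know which attempts succeeded.

After this input, we apply a uniformly random constant $u\in\mathcal U_0$ for time $\rho$ and call the resulting video a *clip*. Clips *$\eta$-cover* a set of states if, for each state $x$ in it and each $u\in\mathcal U_0$, some clip with input $u$ starts at a true state within $\eta$ of $x$.

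### 4.2 Bounding the perception error

**Definition 1 (Consistency).** A $K$-Lipschitz module $\hat h^{-1}:\mathbb R^{n_y}\to\mathbb R^d$ is *$\eta$-consistent* if it has error at most $\eta$ on each label and decodes each clip to within $\eta$, uniformly in time, of the pose of some solution of (1) in $\mathcal X$.

Consistency is a condition on the recorded data alone. If the clips stay in $\mathcal X$ and $\bar w_y\le\eta/K$, a Kirszbraun extension of $h^{-1}$ is consistent.

We want $\varphi=\hat h^{-1}\circ h$ to be close to the identity. For a $C^2$ map $\omega$ of poses and $X\in\{G_1,\dots,G_m,g\}$, define

$$
\begin{aligned}
R_X(q)&=\Lambda(\omega)\big(D\omega\,X(q)-X(\omega)\big),\\
R(q,v)&=\Lambda(\omega)\big(D^2\omega(v,v)+D\omega\,F(q,v)-F(\omega,D\omega\,v)\big).
\end{aligned}\tag{4}
$$

These residuals vanish if $\omega$ preserves the unactuated equations of motion. We call $\omega$ a *$\nu$-symmetry* if $\|R_X\|$, $\|DR_X\|$ and $\|R(q,v)\|$ are at most $\nu$ on its domain, for all such $X$ and all $\|v\|\le1$.

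**Lemma 2 (From consistency to symmetry).** *Let $\mathcal Z$ lie in a fixed compact subset of $\mathcal X$. Let $\rho\le c$, let $\eta$ be $\rho$-small, and let $\bar w_y\le\eta/K$. Suppose the clips $\eta$-cover the $5\rho$-neighborhood of $\mathcal Z$. For every $\eta$-consistent module, there is a $\nu$-symmetry $\omega$ on the $\rho$-neighborhood of the poses of $\mathcal Z$ with*

$$\|\omega-\varphi\|\lesssim\eta^{1/8},\qquad\|D^2\omega\|\lesssim1,\qquad\nu\lesssim\eta^{1/16}.$$

Neither the camera nor the module need be differentiable. The bound on second derivatives comes from the robot's inertia. It remains to ask whether an approximate symmetry can drift away from the identity.

**Definition 2 (Self-calibration).** The system is *self-calibrating* on an open set of poses if, for each compact subset $\mathcal K$ and each $\ell>0$, there is $\beta\in(0,1]$ such that the following holds for all $\rho\le1$ and all $\rho$-small $\nu$. Let $\omega$ be a $\nu$-symmetry with $\|D^2\omega\|\le1/\rho$ on the $\rho$-neighborhood of a curve in $\mathcal K$ of length at most $\ell$. If $\|\omega(q)-q\|+\|D\omega(q)-I\|\le\nu$ at the initial point, then $\|\omega(q)-q\|\lesssim\nu^\beta$ along the whole curve.

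This is a property of $F$ and $G$ alone, and a finite rank computation is enough to establish it.

**Lemma 3 (Rank test).** *At a pose $q$, consider the following linear equations in a matrix $E\in\mathbb R^{d\times d}$ and a symmetric bilinear map $S:\mathbb R^d\times\mathbb R^d\to\mathbb R^{d-m}$:*

$$\Lambda EX=0, \tag{5a}$$
$$S(v,v)+\Lambda\big(EF(q,v)-\partial_vF(q,v)Ev\big)=0, \tag{5b}$$
$$S(k,X)+(\partial_k\Lambda)EX+\Lambda E\,\partial_kX-\Lambda\,\partial_{Ek}X=0. \tag{5c}$$

*Here $v,k$ range over $\mathbb R^d$, $X$ ranges over $\{G_1,\dots,G_m,g\}$, and $\partial_k$ is the derivative in the pose direction $k$. If the only solution is zero at every pose of an open set, the system is self-calibrating there.*

We can now state the certificate.

**Theorem 1 (Calibration).** *Assume (A1)–(A3). Let $\epsilon,\delta\in(0,1/2)$, $\epsilon_0\le c$ and $\bar w_y\le\epsilon^C$. There are a tolerance $\eta$ and an experiment with at most $\epsilon^{-C}\log(1/\delta)$ open-loop episodes, all in $\mathcal X$, with the following property. An $\eta$-consistent module exists, and with probability at least $1-\delta$, every such module has error at most $\epsilon$ throughout $Q$. The experiment uses*

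1. *$d+1$ labels, if the system is self-calibrating on a neighborhood of $Q$;*
2. *at most $C\epsilon^{-d/2}$ labels in every case.*

The reset accuracy $\epsilon_0$ need not improve with $\epsilon$. Since the guarantee covers all consistent modules at once, the same clips may be used for training and for certification.

### 4.3 Solving the OFMP

To reach the frontier of the trusted domain, we track a reference using the current module.

**Lemma 4 (Tracking).** *Let $x^\circ$ be a disturbance-free trajectory of duration at most $T$, in a fixed compact subset of $\mathcal X$, with input in $\mathcal A_0$. Suppose a $K$-Lipschitz module has error at most $\epsilon$ within distance $\rho/2$ of its poses. If $\epsilon_0,\bar w_y\le\epsilon\le c\rho^2$, then a sampled output feedback controller ensures $\|x(t)-x^\circ(t)\|\le C\sqrt\epsilon$ after a reset to $x^\circ(0)$.*

Lemma 1 may not apply along $x^*$, because constant inputs can have signatures on the boundary of $\mathcal S$. We therefore follow the reference $x^\circ$ with $x^\circ(0)=x_I$ and input $u^*(t)+b(t/\tau)$. Here $b$ is a fixed periodic dither of mean zero, constructed in App. A.6. We extend $u^*$ constantly to negative times, so that $x^\circ$ is defined on $[-4\tau,T]$.

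**Algorithm 1: Growing the trusted domain**

1. Set $\tau=cr$, $\rho=c\tau^s$ and $\eta=\rho^C$. Request labels at $q_I$ and at $q_I+\eta^{1/16}e_i$, $i=1,\dots,d$.
2. For $j=1,\dots,\lceil T/\tau\rceil$:
   - Take an $\eta/2$-net of the states within $5\rho$ of $x^\circ(t)$ for some $t\in[(j-1)\tau,\min\{j\tau,T\}]$.
   - For each net point, with its time $t$, run $\lceil\eta^{-C}\log(1/\delta)\rceil$ episodes. In each, go to $x^\circ(t-4\tau)$, by a reset if $t\le4\tau$ and by Lemma 4 otherwise. Then apply the input of Lemma 1 with accuracy $\eta/2$ and record a clip.
   - Replace the module by any module that is $\eta$-consistent with all data so far.
3. Return the controller of Lemma 4 for $x^\circ$ on $[0,T]$.

Earlier modules are used only for steering and never supply labels. Their errors are therefore not passed on to later modules.

**Theorem 2 (Correctness of Algorithm 1).** *Assume (A1)–(A3), and let the system be self-calibrating near the poses of a plan as in Sec. 3.1. Let $r,\delta\in(0,1/2)$ and $\epsilon_0,\bar w_y\le r^C$. Algorithm 1 uses $d+1$ labels, all within $r$ of $q_I$, and at most $r^{-C}\log(1/\delta)$ episodes. With probability at least $1-\delta$, every episode satisfies (3), and the returned controller satisfies (3) on $[0,T]$ against every adversary.*

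Accurate resets do carry pose information, but only near $x_I$. Theorem 5 shows that even exact resets there do not give a fully actuated robot the same guarantee.

## 5 Results

We now apply the method to three families of systems. The proofs are in App. B.

**Generic underactuated systems.** One unactuated direction is typically enough, however large $d$ is.

**Theorem 3 (Genericity).** *Let $1\le m<d$.*

1. *Fix any $F$ and $G$. For Lebesgue-almost every polynomial map $\tilde F(v)$ with terms of degrees $3,\dots,d+3$, the system with $F+\tilde F$ in place of $F$ passes the rank test at every pose.*
2. *Consider Lagrangian systems with mass matrix $M(q)$, potential $V(q)$, and motors on the first $m$ coordinates. The rank test fails at $q$ only if $(M,DM,DV,D^2V)(q)$ lies in a fixed proper algebraic set. If $M$ and $V$ are analytic and the test passes at one pose, it passes on an open dense set of poses.*

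Accessibility on a compact set survives small perturbations, so part 1 is compatible with (A2).

**Planar quadrotor.** In world coordinates, with $a_1,a_2$ denoting linear combinations of the effective inputs, the quadrotor of [1] is

$$\ddot p=-g_0e_z+a_1n(\vartheta),\qquad\ddot\vartheta=a_2,\qquad n(\vartheta)=(-\sin\vartheta,\cos\vartheta). \tag{6}$$

We treat this system directly, so that the result includes hover.

**Theorem 4 (Quadrotor).** *System (6) satisfies (A2) everywhere and is self-calibrating on all of $\mathbb R^3$. Thus Theorems 1 and 2 apply with four labels.*

**Fully actuated systems.** When $m=d$, the disturbance can conceal any perception error that is small in $C^2$.

**Theorem 5 (Lower bounds).** *Let $m=d$ and $\bar w_y=0$. Consider an algorithm that succeeds with probability at least $3/4$ for every camera and adversary. Allow it unlimited episodes and $N$ adaptive labels anywhere, including labels of recorded frames.*

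1. *For any fixed $\epsilon_0>0$ and all small $\epsilon$, calibration requires $N\ge c\epsilon^{-d/2}$.*
2. *For any plan whose pose is not constant and all small $r$, the OFMP requires $N\ge cr^{-1/2}$, even if $\epsilon_0=0$.*

The first bound matches part 2 of Theorem 1.

## 6 Discussion and Conclusion

Under matched disturbances, the label cost of certified perception depends on the mechanics of the robot. A self-calibrating robot needs $d+1$ labels at every accuracy and can extend its trusted domain safely. For a fully actuated robot, no amount of unlabeled video keeps the number of labels bounded.

The results have several limitations. The exponents in the episode counts depend on the system and are large, and we give no efficient algorithm for finding a consistent module. Episodes must be interruptible, the scene must be static, and one image must determine the pose. The unactuated equations must be exact, and systems with velocity constraints, such as the car of [1], are not covered.

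Underactuation alone does not imply self-calibration, since appending an independent double integrator introduces arbitrary symmetries in the new coordinate. For manipulators, we have not treated plans that cross the set where the rank test fails. A classification of these degenerate cases by label complexity remains open.

# Appendix

## A Proofs for Section 4

### A.1 Proof of Lemma 1

*Step 1: guessing one signature.* Let $\Sigma'\subset\mathcal S$ be compact and let $\kappa>0$. Choose inputs $a^1,\dots,a^L$ with values in $\mathcal A_0$ whose signatures form a $\kappa/2$-net of $\Sigma'$. We generate a *word* by picking some $a^i$ at random, cutting its duration into $n$ equal slots, and applying a fresh uniform element of $\mathcal U_0$ on each slot.

Fix $\gamma\in\Sigma'$, and suppose that the $a^i$ with nearest signature is picked. Let $D_k$ be the integral of $u+w-a^i$ over the first $k$ slots. It is determined before the next draw. So with probability at least $|\mathcal U_0|^{-n}$, every draw satisfies (2) with $\xi=D_k$. In that case

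$$\|D_{k+1}\|^2\le\|D_k\|^2+C/n^2,$$

and the primitive of $u+w-a^i$ is uniformly $O(n^{-1/2})$. By (S4), for a large fixed $n$ the effective input has signature within $\kappa$ of $\gamma$.

Thus the word realizes any given $\gamma\in\Sigma'$, to within $\kappa$, with probability at least $L^{-1}|\mathcal U_0|^{-n}$. This holds conditionally on any past and at any time scale.

*Step 2: halving the scale.* Take $\sigma_0\in\operatorname{int}\mathcal S$. The product

$$\sigma_0\,(\Delta_{1/2}\sigma_0)\,(\Delta_{1/4}\sigma_0)\cdots$$

converges, because its factors approach the identity geometrically. Its inverse $\gamma_0$ satisfies $\gamma_0^{-1}\Delta_{1/2}\gamma_0=\sigma_0$. Hence some closed ball $\mathcal N$ around $\gamma_0$ has $\mathcal N^{-1}\Delta_{1/2}\gamma_0\subset\mathcal S$. We use the words of Step 1 for this compact set.

Say that the robot is *on course at scale $\lambda$* if its state is $x\cdot\Delta_\lambda\gamma$ with $\gamma\in\mathcal N$. Suppose it then plays a word at time scale $\lambda$ that realizes $\gamma^{-1}\Delta_{1/2}\gamma_0$. By (S1) and (S2), its new state is $x\cdot\Delta_\lambda\gamma'$ with

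$$\|\gamma'-\Delta_{1/2}\gamma_0\|\le C\kappa+C_\kappa\lambda.$$

Choose $\kappa$ small, and then the upper bound on $\tau\ge\lambda$ small. Then $\Delta_2\gamma'\in\mathcal N$, so the robot is on course at scale $\lambda/2$.

*Step 3: getting on course.* Reversing the flow shows that $x_0$ is within $Cc\tau^s$ of $x\cdot\Delta_\tau\sigma^{-1}$. By (S2), $x_0=x\cdot\Delta_\tau\gamma$ with $\gamma$ within $Cc$ of $\sigma^{-1}$. For small fixed $c$ and $\lambda_0$, the element $\gamma^{-1}\Delta_{\lambda_0}\gamma_0$ lies in a fixed compact neighborhood of $\Sigma$ inside $\mathcal S$. As in Step 2, a word for this neighborhood, with a sufficiently fine tolerance and time scale $\tau$, puts the robot on course at scale $\lambda_0\tau$ with constant probability.

Follow it with $J=\lceil\log_2(C/\eta)\rceil$ words at scales $\lambda_0\tau,\lambda_0\tau/2,\dots$. All words succeed with probability at least $c^{J+1}\ge\eta^C$. The final distance to $x$ is then at most $C2^{-J}\le\eta$. The durations sum to at most $C\tau$. ∎

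### A.2 Proof of Lemma 2

Fix $(q_0,v_0)\in\mathcal Z$. We start with $q\in\mathcal B_{4\rho}(q_0)$ and $v\in\mathcal B_\rho(v_0)$. Each step below shrinks the ball of poses by a small fraction of $\rho$, since $\eta$ is $\rho$-small.

Given $(q,v)$ and $u\in\mathcal U_0$, take a covering clip and replay its effective input from $(q,v)$. This gives a pose trajectory $z$ within $C\eta$ of the true one. Since $\varphi$ is $K^2$-Lipschitz, consistency gives a solution of (1) in $\mathcal X$ whose pose $\hat z$ satisfies

$$\|\varphi(z(t))-\hat z(t)\|\le C\eta,\qquad0\le t\le\rho. \tag{7}$$

*Step 1: second differences.* Put $J(a,b)=\varphi(a)+\varphi(b)-2\varphi(\frac{a+b}2)$. We have $z(t)=q+tv+O(t^2)$, and $\hat z$ has bounded acceleration. So (7) gives, for $2t\le\rho$,

$$\|J(q,q+2tv)\|\le C(t^2+\eta). \tag{8}$$

For any $k$ with $0<\|k\|\le\sqrt\eta$, let $t=\|k\|/\rho$. Expanding both sides verifies that

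$$
\begin{aligned}
J(q+k,q-k)={}&J(q+k,q+2tv_0)+J(q-2tv_0,q-k)\\
&+2J(q-\tfrac k2-tv_0,\ q+\tfrac k2+tv_0)-J(q-2tv_0,q+2tv_0).
\end{aligned}
$$

Each term on the right has the form (8), with velocity $v_0$ or $v_0\pm k/(2t)$. Hence $\|J(q+k,q-k)\|\lesssim\eta$.

Let $\zeta_\lambda$ be a standard even mollifier of radius $\lambda$, and put $\psi=\varphi*\zeta_{\sqrt\eta}$. Then $\psi-\varphi$ and $D^2\psi$ are the integrals of $\frac12J(q+k,q-k)$ against $\zeta_{\sqrt\eta}$ and $D^2\zeta_{\sqrt\eta}$, respectively. Therefore

$$\|\psi-\varphi\|\lesssim\eta,\qquad\|D\psi\|\le K^2,\qquad\|D^2\psi\|\lesssim1.$$

*Step 2: the unactuated equation.* The function $\psi(z(\cdot))-\hat z(\cdot)$ has norm $\lesssim\eta$ and second derivative $\lesssim1$. Taylor's formula on $[0,\sqrt\eta]$ gives $\|D\psi(q)v-\dot{\hat z}(0)\|\lesssim\sqrt\eta$.

From now on let $t=\eta^{1/4}$. For a weighted average $\bar a\in\mathcal B_{\bar w}(u)$ of the effective input,

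$$z(t)=q+tv+\tfrac{t^2}2\big(F(q,v)+G(q)\bar a\big)+O(t^3).$$

The same expansion holds for $\hat z$, with its own initial state and input. Insert both into $\psi(z(t))-\hat z(t)$ and multiply by $2t^{-2}\Lambda(\psi(q))$. Since $\|\Lambda(\psi(q))G(\hat z(0))\|\lesssim\eta$, we obtain

$$\big\|\Lambda(\psi)\big[H(q,v)+D\psi\,(F(q,v)+G\bar a)-F(\psi,D\psi\,v)\big]\big\|\lesssim\frac{\eta+t\sqrt\eta+t^3}{t^2}\lesssim t, \tag{9}$$

where $H(q,v)=2\int_0^1(1-\theta)D^2\psi(q+\theta tv)(v,v)\,d\theta$.

Let $\xi$ be a row of $\Lambda(\psi)D\psi\,G$. Choose inputs by (2) for $\xi$ and for $-\xi$, and subtract the two instances of (9). This gives $2\mu\|\xi\|\lesssim t$. Thus the residuals $R_{G_i}$ of $\psi$ are $\lesssim t$, and the term $G\bar a$ may be dropped from (9).

*Step 3: smoothing the equation.* Let $t\le\lambda\le t^{1/4}$ and $\psi_\lambda=\psi*\zeta_\lambda$. Convolve the resulting inequality in $q$ with $\zeta_\lambda$. We have $\|H\|\lesssim1$, and all other factors have Lipschitz constants $\lesssim1$. Also $\|D^3\psi_\lambda\|\lesssim1/\lambda$. Hence

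$$\big\|\Lambda(\psi)\big[D^2\psi_\lambda(v,v)+D\psi\,F(q,v)-F(\psi,D\psi\,v)\big]\big\|\lesssim\lambda+t/\lambda. \tag{10}$$

The expression is a polynomial of fixed degree in $v$. So (10) extends from $\mathcal B_\rho(v_0)$ to $\|v\|\le1$ at the cost of a factor $C\rho^{-C}$. Taking $v=0$ and $\lambda=t^{1/2}$ shows that the residual $R_g$ of $\psi$ is $\lesssim t^{1/2}$.

Finally, let $\lambda=t^{1/4}=\eta^{1/16}$ and $\omega=\psi_\lambda$. This map does not depend on $(q_0,v_0)$, and

$$\|\omega-\psi\|\lesssim\lambda^2,\qquad\|D\omega-D\psi\|\lesssim\lambda,\qquad\|D^2\omega\|\lesssim1.$$

By (10) and the bounds on the residuals of $\psi$, the residuals $R$ and $R_X$ of $\omega$ are $\lesssim\lambda$. The derivative $DR_X[\psi]$ equals $\Lambda(\psi)D^2\psi(\cdot,X)$ plus a smooth function of $(q,\psi,D\psi)$. Therefore

$$\|DR_X[\omega]\|\lesssim\lambda+\|\zeta_\lambda*DR_X[\psi]\|\lesssim\lambda+t^{1/2}/\lambda\lesssim\lambda,$$

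where the middle step moves the derivative onto the mollifier. ∎

### A.3 Proof of Lemma 3

Put $e=\omega-\mathrm{id}$, $E=De$ and $S=\Lambda(\omega)D^2\omega$. The second derivative of $\omega$ enters $R$ and $DR_X$ only through $S(v,v)$ and $S(k,X)$. Hence, if $\|e\|,\|E\|\le1$, the quantities $R_X$, $R$ and $DR_X$ equal the left sides of (5) up to $O(\|e\|+\|E\|^2)$.

The linear map defined by (5) is injective, uniformly on $\mathcal K$. So for some $C_1\ge1$ independent of $\rho$,

$$\|E\|\le C_1(\nu+\|e\|+\|E\|^2).$$

As long as $\|e\|\le1$ and $\|E\|\le1/(2C_1)$, this gives $\|E\|\le2C_1(\nu+\|e\|)$. Grönwall's inequality along the curve then gives $\nu+\|e\|\le2\nu\exp(2C_1\ell)$. For small $\nu$ both provisional bounds are strict, so they persist along the whole curve. Definition 2 holds with $\beta=1$. ∎

### A.4 Proof of Theorem 1

*Coverage.* Let $\mathcal Z=Q\times\{v_0\}$. Fix $\sigma_0\in\operatorname{int}\mathcal S$ and small constants $\tau,\rho$. Take an $\eta/2$-net of the $5\rho$-neighborhood of $\mathcal Z$, with at most $\eta^{-C}$ points. For a net point $x$, request the state $x\cdot\Delta_\tau\sigma_0^{-1}$. If $\epsilon_0$ is a small multiple of $\tau^s$, Lemma 1 applies.

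Conditionally on the past, an episode then starts a clip within $\eta/2$ of $x$, with a prescribed $u\in\mathcal U_0$, with probability at least $\eta^C$. By a union bound, $\eta^{-C'}\log(1/\delta)$ repetitions per net point give an $\eta$-cover with probability at least $1-\delta$. All episodes stay within $C(\tau+\rho)$ of $\mathcal Z$, and hence in $\mathcal X$. On the covering event, Lemma 2 applies to every consistent module.

*Part 1.* Label a pose $q_0\in Q$ and the poses $q_0+\eta^{1/16}e_i$. At these points $\|\omega-\mathrm{id}\|\lesssim\eta^{1/8}$, so Taylor's formula gives $\|D\omega(q_0)-I\|\lesssim\eta^{1/16}$. Apply Definition 2 with a radius $\rho^C/C$ small enough to meet its Hessian bound. We get

$$\|\varphi(q)-q\|\lesssim\eta^{\beta/16} \tag{11}$$

at every pose joined to $q_0$ by a curve of bounded length that stays within $\rho/2$ of the poses of $\mathcal Z$. This includes all of $Q$. Take $\eta=\epsilon^C$.

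*Part 2.* Label a grid in $Q$ of spacing at most $c\sqrt\epsilon$. Since $\|D^2\omega\|\le C$, multilinear interpolation gives $\|\varphi-\mathrm{id}\|\le C(c^2\epsilon+\eta^{1/8})$ on $Q$. This is at most $\epsilon$ for small $c$ and $\eta=\epsilon^C$. ∎

### A.5 Proof of Lemma 4

Let $a^\circ$ be the reference input and $G^+$ the pseudoinverse of $G$. Define

$$z_1=G(q^\circ)^+(v-v^\circ),\qquad z_2=\big(q-q^\circ,\ \Lambda(q^\circ)(v-v^\circ)\big).$$

Then $\|z_1\|+\|z_2\|$ is comparable to $\|x-x^\circ\|$. By (1),

$$\dot z_1=u+w-a^\circ+O(\|x-x^\circ\|),\qquad\dot z_2=O(\|x-x^\circ\|).$$

Sample with period $\sqrt\epsilon$. Estimate $v$ by the difference quotient of the last two decoded poses, using $v^\circ(0)$ at the first sample. While $\|x-x^\circ\|\le\rho/2$, the resulting estimate $\hat z_1$ is within $C\sqrt\epsilon$ of $z_1$ throughout the next period. Apply the input that (2) assigns to $\xi=\hat z_1$. Then

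$$z_1\cdot\dot z_1\le-\mu\|z_1\|+C\sqrt\epsilon+C\|z_1\|\,\|x-x^\circ\|.$$

While also $\|x-x^\circ\|\le\mu/(2C)$, this gives $\|z_1\|\le C'\sqrt\epsilon$. Grönwall's inequality then gives $\|z_2\|\le C''\sqrt\epsilon$. For $\epsilon\le c\rho^2$ both provisional bounds are strict, so they persist. ∎

### A.6 Proof of Theorem 2

*The dither.* Choose $\mu_0>0$ with $\mathcal B_{\mu_0}(u^*(t))\subset\mathcal A_0$ for all $t$. By (S3), some input with values in $\mathcal B_{\mu_0}(0)$ has a signature interior to the semigroup of such inputs. Follow it by its negative, rescale the duration to $1$, and repeat periodically. This defines $b$. It has mean zero, and its signature over one period is still interior, because translations and dilations are homeomorphisms.

For a constant $a$, the automorphism that sends $Y_0$ to $Y_0+\sum_ia_iY_i$ and fixes the other generators maps $\sigma(b')$ to $\sigma(a+b')$ for every input $b'$. So the signature of $a+b$ over one period lies in $\operatorname{int}\mathcal S$, for each of the finitely many values $a$ of $u^*$.

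The primitive of $b(t/\tau)$ is $O(\tau)$. Integration by parts and Grönwall's inequality give $\|x^\circ-x^*\|\le C\tau$ on $[0,T]$.

*Hitting.* For small $\tau$, each window $[t-4\tau,t]$ contains a full period of the dither on which $u^*$ is constant. The rescaled signature of the window therefore lies in

$$\Sigma=\bigcup_a\mathcal S_4\,\sigma(a+b)\,\mathcal S_4.$$

This is a compact subset of $\operatorname{int}\mathcal S$ that does not depend on $\tau$. By (S1), with $\rho=c\tau^s$, Lemma 1 applies to every start within $\rho$ of $x^\circ(t-4\tau)$ and every target within $5\rho$ of $x^\circ(t)$.

*Induction.* Say that stage $j$ succeeds if the clips so far $\eta$-cover the $5\rho$-neighborhood of $\mathcal Z_j=x^\circ([0,\min\{j\tau,T\}])$. The derivation of (11) then applies with $q_0=q_I$ and $\mathcal Z=\mathcal Z_j$. Its constants do not depend on $j$, because the pose curve has bounded length. Take $\epsilon=c\rho^2$, and choose the exponent in $\eta=\rho^C$ so that the bound in (11) is at most $\epsilon$.

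The hypothesis $\epsilon_0,\bar w_y\le r^C$ supplies the reset and noise bounds of Lemmas 2 and 4. Lemma 4 then brings the robot within $\rho$ of each launch state of stage $j+1$ at a positive time. Launch states at nonpositive times are within $C\tau$ of $x_I$ and are reached by resets. In particular, stage 1 needs no module.

By the coverage argument of App. A.4, each stage fails with probability at most $\delta/\lceil T/\tau\rceil$, given that its predecessors succeeded. Here the number of stages is absorbed into $\eta^{-C}$. So all stages succeed with probability at least $1-\delta$.

*Safety.* On this event, the tracking part of an episode stays within $C\tau$ of the plan. The blind part, including the clip, lasts at most $C\tau$, so it adds at most $C\tau$ to the deviation. Taking $\tau=cr$ proves (3). After the last stage, Lemma 4 applies on all of $[0,T]$. Since $\tau$, $\rho$ and $\eta$ are at least $r^C$, the episode count follows. ∎

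## B Proofs for Section 5

### B.1 Proof of Theorem 3

By (5b), $E=0$ implies $S=0$. So it suffices to show that $E=0$.

*Part 1.* For $j\ge3$, let $F_j$ be the part of the perturbed force that is homogeneous of degree $j$ in $v$. Equation (5b) implies

$$\Lambda\big(EF_j(v)-DF_j(v)Ev\big)=0. \tag{12}$$

First let $\Lambda=[0\ I]$. The maps $F_j$ for which (12) has a nonzero solution form an algebraic set $\mathcal V_j$.

To see that $\mathcal V_j$ is proper, take $F_j(v)=\xi P(v)$, with $\Lambda\xi\ne0$ and $P(v)=\sum_iv_i^j$. Then (12) forces $DP(v)Ev=\kappa P(v)$ and $\Lambda E\xi=\kappa\Lambda\xi$ for some scalar $\kappa$. The monomials $v_i^{j-1}v_l$ are distinct, so the first identity gives $E=(\kappa/j)I$. The second then gives $\kappa=0$. Hence $\mathcal V=\prod_{j=3}^{d+3}\mathcal V_j$ has codimension at least $d+1$.

In general, $W=[G\ \Lambda^+]$ is smooth and invertible, with $\Lambda W=[0\ I]$. Failure of the test at $q$ implies $(W^{-1}F_j\circ W)_j\in\mathcal V$. Thus every $\tilde F$ that fails at some pose lies in a smooth image of $\mathbb R^d\times\mathcal V$. This product has smaller dimension than the space of perturbations, so its image has measure zero.

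*Part 2.* By (5a), the test does not depend on the choice of $\Lambda$. Take $\Lambda=[0\ I]M$. The coefficients of (5) are then rational in $(M,DM,DV,D^2V)$, with powers of $\det M$ as denominators. Failure is the vanishing of all maximal minors, which also proves the analytic claim. It remains to exhibit one passing example.

Write $F=g-\Gamma(v,v)$ and $\nabla_kX=\partial_kX+\Gamma(k,X)$, where $\Gamma$ denotes the Christoffel symbols of $M$. Take $M=I$ at the point. By (5a),

$$E=\begin{bmatrix}E_1&E_2\\0&E_3\end{bmatrix},\qquad EX=\sum_jb_j^XG_j$$

for some scalars $b_j^X$. Polarizing (5b) gives

$$S(k,X)=\Lambda\big(E\Gamma(k,X)-\Gamma(Ek,X)-\Gamma(k,EX)\big).$$

Let $N_X$ be the matrix of $k\mapsto\Lambda\nabla_kX$. Using $(\partial_k\Lambda)G=-\Lambda\,\partial_kG$, equation (5c) becomes

$$E_3N_X=N_XE+\sum_jb_j^XN_{G_j}. \tag{13}$$

The fields $G_i$ and $g$ are the Riemannian gradients of $q_i$ and $-V$. So $N_X$ consists of the last $d-m$ rows of a Riemannian Hessian. These Hessians can be prescribed independently as symmetric matrices, because $DM$ determines $\Gamma$ freely and $D^2V$ is free.

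Let $J$ be an $m\times m$ skew-symmetric tridiagonal matrix with ones on its superdiagonal. Let $\pi_i^\top$ be the rows of $\Pi=I+J$, which is invertible. Let $\mathbf1\in\mathbb R^{d-m}$ be the all-ones vector and $L=\operatorname{diag}(1,\dots,d-m)$. Choose

$$g=(0,\mathbf1),\qquad N_{G_i}=[\mathbf1\pi_i^\top\ \ 0],\qquad N_g=[\mathbf1e_1^\top\ \ L].$$

Equation (5a) for $g$ gives $E_3\mathbf1=0$. Equation (13) for the $G_i$ then gives

$$\Pi E_2=0,\qquad\Pi E_1+E_1^\top\Pi=0.$$

Hence $E_2=0$. The symmetric and skew parts of the second equation show that $E_1$ is skew and commutes with $J$. Equation (13) for $g$ now gives $e_1^\top E_1=0$ and $E_3L=LE_3$.

So $E_1$ commutes with $J$ and annihilates its cyclic vector $e_1$. Likewise, $E_3$ commutes with $L$ and annihilates its cyclic vector $\mathbf1$. Both matrices vanish. ∎

### B.2 Proof of Theorem 4

*Accessibility.* Write the velocity as $(v_p,v_\vartheta)$, so that $f_1=n\cdot\partial_{v_p}$ and $f_2=\partial_{v_\vartheta}$. Then $[f_2,f_0]=\partial_\vartheta$ and $[\partial_\vartheta,f_1]=n'\cdot\partial_{v_p}$. Bracketing $f_1$ and this last field with $f_0$ gives $n\cdot\partial_p$ and $n'\cdot\partial_p$, modulo directions already obtained. This proves (A2).

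*Local structure.* Write $\omega=(P,\Theta)$ and take $\Lambda=(n'(\vartheta)^\top,0)$. For a $\nu$-symmetry, the functions

$$R_1=n'(\Theta)\cdot D_pP\,n(\vartheta),\qquad R_2=n'(\Theta)\cdot\partial_\vartheta P$$

and their first derivatives are $O(\nu)$. Subtracting $R(q,0)$ from $R(q,v)$ gives $n'(\Theta)\cdot D^2P=O(\nu)$. Since $n''=-n$, differentiating $R_2$ in $\vartheta$ and $R_1$ in $p$ yields

$$\big(n(\Theta)\cdot\partial_\vartheta P\big)\,\partial_\vartheta\Theta=O(\nu),\qquad\big(n(\Theta)\cdot D_pP\,n(\vartheta)\big)\,D_p\Theta=O(\nu).$$

Cover the curve by cubes of side $\rho'=\rho/100$, with centers spaced $\rho'/4$ apart in arclength from the initial point. Call a cube *good* if $\|\omega-\mathrm{id}\|$ and $\|D\omega-I\|$ are at most $1/4$ on it. By the Hessian bound, a cube is good if both are at most $1/8$ at its center. So the first cube is good.

On a good cube, $\partial_\vartheta\Theta\ge3/4$ and $\|D_pP\,n\|\ge3/4$. Together with the bounds on $R_1$ and $R_2$, the last display gives

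$$\partial_\vartheta P=O(\nu),\qquad D_p\Theta=O(\nu).$$

Let the center be $(p_0,\vartheta_0)$. Put $\vartheta_1=\vartheta_0+\rho'/2$ and $b_i=n'(\Theta(p_0,\vartheta_i))$. On the cube, $n'(\Theta(p,\vartheta_i))=b_i+O(\nu\rho)$. So $b_i\cdot P(\cdot,\vartheta_i)$ has Hessian $O(\nu)$ and is within $O(\nu)$ of an affine function. The angle between $b_0$ and $b_1$ is comparable to $\rho$, and $P$ varies by $O(\nu)$ in $\vartheta$. Hence, on the $k$th cube, $P$ is within $O(\nu/\rho)$ of an affine map $A_k(p)$.

*Propagation.* We use the following consequence of Taylor's formula. On a cube, a function of size $\lesssim a$ with Hessian at most $1/\rho$ has gradient $\lesssim\sqrt a$, provided $a$ is $\rho$-small. Thus $\|DP-DA_k\|\lesssim\sqrt\nu$ on a good cube. By the initial condition, the coefficients of $A_1-\mathrm{id}$ are $\lesssim\sqrt\nu$.

Suppose the first $k$ cubes are good. Consecutive cubes overlap in a box with sides at least $\rho'/2$, so the coefficients of consecutive affine maps differ by $\lesssim\nu$. There are $O(1/\rho)$ cubes. Summing the differences gives, on the $k$th cube and uniformly in $k$,

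$$\|P-p\|+\|DP-[I\ 0]\|\lesssim\sqrt\nu.$$

The bound on $R_1$ now gives $|\sin(\Theta-\vartheta)|\lesssim\sqrt\nu$. Since the cube is good, $|\Theta-\vartheta|\lesssim\sqrt\nu$, and hence $\|D(\Theta-\vartheta)\|\lesssim\nu^{1/4}$.

The next center lies in this cube, so for $\rho$-small $\nu$ the next cube is good. By induction, Definition 2 holds with $\beta=1/2$. ∎

### B.3 Proof of Theorem 5

Let $\chi$ be a smooth function supported in the unit ball, with $\chi(0)=1$. For a ball $\mathcal B_\lambda(q_c)$ with $\lambda\le1$, put

$$\varphi(q)=q+c_0\lambda^2\chi\big((q-q_c)/\lambda\big)e_1.$$

Then $\|\varphi-\mathrm{id}\|_{C^2}\le Cc_0$. For small $c_0$, the map $\varphi$ is a $2$-bi-Lipschitz diffeomorphism that equals the identity outside the ball.

We compare two worlds, regarding $\mathbb R^d$ as a subspace of $\mathbb R^{n_y}$. In world 0, $h=\mathrm{id}$, there is no disturbance, and resets are exact. In world 1, $h=\varphi^{-1}$. The adversary simulates the state $(q,v)$ of world 0 and keeps the true state at $(\varphi(q),D\varphi\,v)$ by applying

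$$w=G(\varphi)^{-1}\big[D^2\varphi(v,v)+D\varphi\,(F(q,v)+G(q)u)-F(\varphi,D\varphi\,v)\big]-u.$$

While the simulated state stays in $\mathcal X$, we have $\|w\|\le Cc_0\le\bar w$. The reset errors are at most $Cc_0$, and they vanish for poses outside the ball. The two worlds produce identical images, and labels outside the ball also agree.

We may assume $N\ge1$. Take $4N$ disjoint balls of radius $\lambda$. In world 0, at least one of them receives a label with probability at most $1/4$. Use that ball to define world 1. With probability at least $1/2$, the run in world 0 succeeds without labeling this ball. The run in world 1 with the same random draws then has the same output. Since world 1 fails with probability at most $1/4$, some such output must be correct in both worlds.

*Part 1.* Choose the balls in $Q$, with $\lambda=cN^{-1/d}$, and take $Cc_0\le\epsilon_0$. The image $q_c$ comes from the pose $q_c$ in world 0 and from $\varphi(q_c)$ in world 1. A module that is correct in both worlds forces $c_0\lambda^2\le2\epsilon$. Hence $N\ge c\epsilon^{-d/2}$.

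*Part 2.* Let $D=\max_t\|q^*(t)-q_I\|>0$. Center the balls on the planned pose curve, at equally spaced distances from $q_I$ between $D/2$ and $D$, with $\lambda=c/N$. For small $r$ they avoid all reset poses, so resets are exact in both worlds.

Run the returned controller in both worlds, and consider a time at which $q^*(t)=q_c$. In world 0, the pose $q$ is within $r$ of $q_c$. In world 1, the pose $\varphi(q)$ is at distance at least $c_0\lambda^2-2r$ from $q_c$. Correctness in both worlds forces $c_0\lambda^2\le3r$. Hence $N\ge cr^{-1/2}$. ∎
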